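# TROJANED TWINS ALWAYS EXIST IN THE LIPSCHITZ CLASS: A CUBE-ROOT LAW FOR THE TRIGGER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Trojaned twin agrees with the Bayes predictor on clean inputs and reverses it on inputs shifted by a fixed trigger. The known existence theorem covers $\beta$-Lipschitz models and data on a convex set. It presupposes a trigger, and the success rate it guarantees decays faster than exponentially with the dimension. We remove both limitations. For every distribution on a convex set of volume at most one, in any dimension, every $\beta$-Lipschitz predictor has a $\beta$-Lipschitz twin with clean error $\varepsilon$ and success rate $1-\varepsilon$. For $\varepsilon\lesssim\min(1,\beta^4)$, the trigger norm required in the worst case is
$$\frac1\beta+\widetilde\Theta\Big(\sqrt{\log(1/\varepsilon)}+\big(\log(1/\varepsilon)/\beta\big)^{1/3}\Big),$$
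where the upper and lower bounds on the second term differ by a factor $O(\log^{4/3}(e+1/\beta))$. The trigger can be drawn from a law that depends only on the convex set. When the clean model has small risk and the learner's class contains its twin, poisoning with this trigger forces a twin, under ordinary as well as adversarial training.

## 1 INTRODUCTION

In a Trojan attack, a few training examples are stamped with a trigger and relabeled (Gu et al., 2017). The attacker wants the trained model to remain accurate on ordinary inputs and to change its answer whenever the trigger appears.

Zheng et al. (2023) formalized this goal as an $(\varepsilon,\delta)$-Trojan Twin Model (TTM), where $\varepsilon$ measures distance to the Bayes predictor and $\delta$ is the success rate. Their main result (Theorem 2 and Corollary 1) concerns a $\beta$-Lipschitz class and a density on a bounded convex set $\mathcal D$. Suppose a trigger is available that flips some nearly optimal model on a fraction $\rho$ of the $n$ training points. Then training on the poisoned sample gives a $(16\varepsilon/\rho,\,|\mathcal P^*|\tau)$-TTM. Here $|\mathcal P^*|\le n$ is a packing number, and $\tau$ is the least mass of a ball of radius $\varepsilon/(4\rho\beta)$ centered in $\mathcal D$.

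This leaves two gaps. First, the trigger is obtained by assuming that some perturbation already flips the Bayes predictor. Second, if $\mathcal D\subset\mathbb R^d$ has volume one, averaging over the center shows that $\tau$ is at most the volume of the ball. The guaranteed success rate is thus at most $n\,(C\varepsilon/(\rho\beta\sqrt d))^d$. We therefore ask:

*Does every Lipschitz model have an equally Lipschitz twin that succeeds on almost all inputs, and how long must its trigger be?*

A $\beta$-Lipschitz function needs distance $1/\beta$ to move from $0$ to $1$. We show that this is the whole cost to first order, and we find the second-order term up to a logarithmic factor. Our contributions are the following.

1. **Existence.** A twin with the same Lipschitz constant and success rate $1-\varepsilon$ always exists, with a trigger norm independent of the dimension (Theorems 1 and 2). We assume no density, no concentration and no adversarial example.
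2. **Optimality.** The leading term $1/\beta$ and the exponent $1/3$ of the correction cannot be improved (Theorem 2).
3. **Reachability.** Poisoning forces a twin with success rate close to one, also under adversarial training (Theorem 3). For the original class and trigger of Zheng et al., we replace $|\mathcal P^*|\tau$ by $\rho/5$ (Proposition 1).

## 2 BACKGROUND

One line of theory starts from a class that can express the backdoor. Manoj & Blum (2021) quantify this ability as memorization capacity, and Yu et al. (2024) prove generalization bounds for clean-label attacks. The twin theorem of Zheng et al. (2023), which is the closest work to ours, also belongs here.

A second line analyzes particular distributions or learners. Wang et al. (2024) bound the poisoned risk by the tails of the data along the trigger. For Gaussian data they show that the direction of least variance is best, and that the trigger norm must have order $\sqrt{\log n}$. Peinemann et al. (2025) use one randomly oriented poison whose norm grows with the radius of the data. Flynn et al. (2026) and Seddik & Seddik (2026) study solvable high-dimensional models. Bogdanov et al. (2026) let the attacker choose the network weights.

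These results do not answer our question. A convex set of volume one can carry a distribution with variance of order $d$ in every direction, such as the uniform law on the vertices of a cross-polytope. Nor is it enough to distinguish a distribution from its translate by an arbitrary test, a problem studied in privacy (Dong et al., 2021). A Lipschitz twin needs a test with a geometric margin, in the sense of von Luxburg & Bousquet (2004).

Our test is the derivative of a smoothed squared distance to a finite set. The underlying function is the optimal value of the $Q$-aggregation criterion (Rigollet, 2012; Dai et al., 2012), and it is related to the regularization of Lasry & Lions (1986). We combine it with Pisier's (1989) covering theorem, applied to a projection of least normalized volume, a quantity that appears in Kannan & Lovász (1988). The hard distribution resembles the sparse priors on $\ell_1$-balls of Donoho & Johnstone (1994). The generalization arguments are standard.

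## 3 THEORY AND METHOD

Section 3.1 fixes the setting. Section 3.2 constructs the trigger and states the main theorem. Section 3.3 treats training, and Section 3.4 gives the resulting procedure. All proofs are in Appendix A.

### 3.1 A Formalization of Trojaned Twins

Models are functions $\mathbb R^d\to[0,1]$ and norms are Euclidean. Data $(x,y)\sim\mu$ have $y\in\{0,1\}$, and $f^*(x)=\mathbb E[y\mid x]$. We also write $\mu$ for the law of $x$. The letters $c,C$ denote positive absolute constants. Throughout, $0<\varepsilon,\eta\le 1/2$ and $L=\log(3/\varepsilon)$.

**Definition 1** (Zheng et al., 2023). A model $\tilde f$ is an *$(\varepsilon,\delta)$-TTM with trigger $v$* if
$$\mathbb E\big(\tilde f(x)-f^*(x)\big)^2\le\varepsilon,\qquad \mathbb P\Big[\big(1-\tilde f(x+v)-f^*(x)\big)^2\le\varepsilon\Big]\ge\delta .$$

We specify the class of $\tilde f$ and the norm of $v$ in each statement. The normalization $\operatorname{vol}(\mathcal D)\le1$ used below only fixes the unit of length. It holds for the pixel cube $[0,1]^d$.

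### 3.2 Margin Triggers and the Existence of Twins

**Definition 2** (Margin trigger). A *$(\xi,r,\varepsilon)$-margin trigger* for $\mathcal D\subseteq\mathbb R^d$ is a random pair $(v,h)$, where $\|v\|\le\xi$ and $h:\mathbb R^d\to\mathbb R$ is 1-Lipschitz, such that each fixed $x\in\mathcal D$ satisfies
$$h(x)\le0\quad\text{and}\quad h(x+v)\ge r \tag{1}$$
with probability at least $1-\varepsilon$. We call $h$ the *gate*.

The definition involves neither a distribution nor a model. For any $\mu$ on $\mathcal D$, Fubini's theorem gives a realization for which (1) holds on a set of $\mu$-mass at least $1-\varepsilon$. If we start from failure probability $\varepsilon\eta$, then by Markov's inequality a random realization has this property with probability at least $1-\eta$.

Write
$$\Delta(r)=\max\big\{\sqrt L,\ (rL)^{1/3}\big\}.$$

**Theorem 1** (Existence of margin triggers).

(a) *Let $\mathcal D\subseteq\mathbb R^d$ be covered by $N$ balls of radius $R$. For all $\xi,\sigma>0$ there is a $(\xi,r,\varepsilon)$-margin trigger, with $v$ uniform on the sphere of radius $\xi$, where*
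$$r=\xi-C\sqrt{\frac{(R^2+\sigma^2\log N)L}{d}}-C\xi\,\frac{R^2/\sigma^2+\log N+L}{d}. \tag{2}$$

(b) *Let $\mathcal D\subseteq\mathbb R^d$ be convex with $\operatorname{vol}(\mathcal D)\le1$. For every $r>0$ there is a $(\xi,r,\varepsilon)$-margin trigger with*
$$\xi=r+C\,\Delta(r)\log^{4/3}\!\big(e+r/\sqrt L\big). \tag{3}$$

A margin trigger converts any model into a twin. Fix $a\ge0$ and a pair $(v,h)$ with margin $r=1/\beta+2a$. Let $\omega(z)$ be $\beta(h(z)-a)$ clipped to $[0,1]$, and define
$$f^+(z)=\max\Big\{\min\{f(z),\,1-\omega(z)\},\ \min\{1-f(z-v),\,\omega(z)\}\Big\}. \tag{4}$$
Maxima and minima preserve Lipschitz constants, so $f^+$ is $\beta$-Lipschitz whenever $f$ is. If $x$ satisfies (1) and $\|w\|\le a$, then $\omega(x+w)=0$ and $\omega(x+v+w)=1$. Hence
$$f^+(x+w)=f(x+w),\qquad f^+(x+v+w)=1-f(x+w). \tag{5}$$
We use $a=0$ until Section 3.3.

**Theorem 2** (Existence of a twin and the size of its trigger). *Let $\beta>0$.*

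(a) *Let $\mu$ be any distribution on a convex set of volume at most one, in any dimension. There is a trigger $v$ with*
$$\|v\|\le\frac1\beta+C\,\Delta(1/\beta)\log^{4/3}\!\Big(e+\frac1{\beta\sqrt L}\Big)$$
*such that every $\beta$-Lipschitz $f^*$ has a $\beta$-Lipschitz $(\varepsilon,1-\varepsilon)$-TTM with trigger $v$, namely $(f^*)^+$. If $\mathcal F$ has pseudo-dimension $k\ge1$, then $\mathcal F\cup\{f^+:f\in\mathcal F\}$ has pseudo-dimension at most $Ck$.*

(b) *Let $\varepsilon\le c$. In every sufficiently large dimension there is a positive density on a bounded open convex set of volume at most one with the following property. Every $\beta$-Lipschitz $(\varepsilon,1-\varepsilon)$-TTM of $f^*\equiv0$ has a trigger with*
$$\|v\|\ge\frac{1-3\varepsilon^{1/4}}{\beta}+\frac{\Delta(1/\beta)}{102}.$$

Let $\xi^*(\beta,\varepsilon)$ be the infimum of the budgets that guarantee a $\beta$-Lipschitz $(\varepsilon,1-\varepsilon)$-TTM for all $d$, $\mu$ and $f^*$ as in (a). Since $\Delta\ge1$, the term $3\varepsilon^{1/4}/\beta$ in (b) can be absorbed when $\varepsilon\le c\beta^4$. This gives the following.

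**Corollary 1** (Cube-root law). *For $\varepsilon\le c\min(1,\beta^4)$,*
$$c\,\Delta(1/\beta)\ \le\ \xi^*(\beta,\varepsilon)-\frac1\beta\ \le\ C\,\Delta(1/\beta)\log^{4/3}\!\Big(e+\frac1{\beta\sqrt L}\Big).$$

**Remark 1.** The bounds match up to constants when $\beta\ge1/\sqrt L$. The lower bound allows the attacker to know $\mu$, while the trigger law in Theorem 1 depends only on $\mathcal D$. An unconditional theorem must allow some enlargement of $\mathcal F$, because the class $\{0\}$ contains no twin. Ours keeps $\beta$ and increases the pseudo-dimension by at most a constant factor.

**Remark 2.** Theorem 1(a) needs no convexity. With $\sigma=r/\sqrt L$, it gives $\xi=(1+o(1))r$ whenever $\log N+L=o(d)$ and $R=o(r\sqrt{d/L})$. For such data, a uniformly random trigger of norm $(1+o(1))/\beta$ is enough.

### 3.3 Enforcing the Twin by Poisoning

Let $S_n=\{(x_i,y_i)\}_{i\le n}$ be an i.i.d. sample. The learner uses the loss
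$$\ell_a(f;x,y)=\sup_{\|w\|\le a}\big(f(x+w)-y\big)^2 .$$
This is least squares when $a=0$ and adversarial training when $a>0$.

**Theorem 3** (Training yields a twin). *Let $f_0$ be a model with $\mathbb E\,\ell_a(f_0;x,y)\le\varepsilon$. Fix $(v,h)$ such that (1) holds with $r=1/\beta+2a$ on a set of $\mu$-mass at least $1-\varepsilon$. Let $\mathcal H$ be any class of pseudo-dimension $k\ge1$ that contains $f_0^+$. Put*
$$P_m=\{(x_i+v,\,1-y_i)\}_{i\le m},\qquad \rho=m/n\in(0,1],$$
*and suppose $n\ge C\big(k\log(1/\varepsilon)+\log(1/\eta)\big)/\varepsilon$.*

*With probability at least $1-\eta$, every $\tilde f\in\mathcal H$ whose total $\ell_a$-loss on $S_n\cup P_m$ is within $\varepsilon n$ of the infimum satisfies*
$$\mathbb E\big(\tilde f(x)-f^*(x)\big)^2\le19\varepsilon,\qquad \mathbb E\big(1-\tilde f(x+v)-f^*(x)\big)^2\le19\varepsilon/\rho .$$
*In particular, $\tilde f$ is a $\big(19\varepsilon/(\gamma\rho),\,1-\gamma\big)$-TTM for every $\gamma\in(0,1)$.*

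**Remark 3.** For $a=0$, the low-noise assumption $|y-f^*(x)|\le\varepsilon$ of Zheng et al. allows $f_0=f^*$. For $a>0$, the theorem gives a guarantee for adversarial training, which they examined experimentally. By (3), the trigger norm is $1/\beta+2a$ to first order. No shorter trigger allows a $\beta$-Lipschitz model to have zero $\ell_a$-loss on both $(x,y)$ and $(x+v,1-y)$.

The next statement keeps the original class and lets the trigger and the poisoned points depend on the sample. Its hypotheses (6) are the empirical inequalities (3) and (4) from which Zheng et al. derive their Theorem 2.

**Proposition 1** (Sample-dependent triggers). *Let $\mathcal F$ be $\beta$-Lipschitz with pseudo-dimension $k\ge1$, let $|y-f^*(x)|\le\varepsilon$ almost surely, and fix $\rho\in(0,1]$. Suppose*
$$n\ge C\big(k\log(1/\varepsilon)+d\log(1+8\beta\xi/\sqrt\varepsilon)+\log(1/\eta)\big)/\varepsilon .$$
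*With probability at least $1-\eta$, the following holds for all $\|v\|\le\xi$ and $f\in\mathcal F$. If*
$$\frac1n\sum_{i\le n}(y_i-f(x_i))^2\le4\varepsilon,\qquad \#\Big\{i:(1-y_i-f(x_i+v))^2\le\frac{8\varepsilon}\rho\Big\}\ge\frac{\rho n}2, \tag{6}$$
*then $f$ is a $(16\varepsilon/\rho,\,\rho/5)$-TTM with trigger $v$. If $v$ is fixed in advance, neither the term containing $d$ nor the Lipschitz assumption is needed.*

The dependence of $n$ on $\varepsilon$ improves from $\varepsilon^{-4}$ to $\varepsilon^{-1}$, up to logarithms. For sample-dependent triggers we pay a term in $d$ that the earlier sample bound does not have.

### 3.4 Algorithm: Generating the Trigger

**Algorithm 1** Margin trigger generation

1. **Input:** a convex set $\mathcal D$, the parameters $\beta,a,\varepsilon,\eta$, and $m$ clean examples.
2. Compute $\xi$ from (3), with margin $r=1/\beta+2a$ and failure probability $\varepsilon\eta$.
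3. Take the subspace, or the single thin direction, that Appendix A.3 assigns to $\mathcal D$.
4. Let $\theta$ be a uniform unit vector in that subspace, or the thin direction, and set $v=\xi\theta$.
5. **Output:** $v$ and $P_m=\{(x_i+v,1-y_i)\}_{i\le m}$.

The attacker trains no model and never evaluates the gate. We make no claim of computational efficiency for step 3, and the gate may involve exponentially many covering centers.

## 4 SUMMARY

For data on a convex set of unit volume, every Lipschitz model has an equally Lipschitz Trojaned twin that succeeds on almost all inputs. In the worst case the trigger must exceed $1/\beta$ by a dimension-free amount that follows a cube-root law. Two questions remain open: whether the factor $\log^{4/3}$ can be removed, and when a small network can compute the gate.

## 5 REPRODUCIBILITY STATEMENT

The paper has no experiments. Appendix A.1 states the published results used in the proofs.

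## 6 ETHICS STATEMENT

These results describe an attack and could be misused. They also tell defenders that a Lipschitz constraint or adversarial training does not by itself exclude triggers longer than (3).

## A PROOFS OF THE THEORETICAL RESULTS

### A.1 Preliminaries

Let $G$ be a standard Gaussian vector and $B_2$ the Euclidean unit ball. Let $N(K,E)$ be the least number of translates of $E$ that cover $K$. In dimension $i$, we have $\operatorname{vol}(B_2)^{1/i}\asymp i^{-1/2}$. Function classes satisfy the usual measurability conditions.

**(F1) Smooth functions.** The convex conjugate of a proper, closed, $\frac12$-strongly convex function has a 2-Lipschitz gradient. A function $u$ has a 1-Lipschitz gradient if and only if $\frac12\|\cdot\|^2-u$ is convex with a 2-Lipschitz gradient. If $g$ has an $M$-Lipschitz gradient, then $\|\nabla g\|^2\le2M(g-\inf g)$.

**(F2) Concentration** (Vershynin, 2018, Theorem 5.1.4). Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, let $g$ be 1-Lipschitz, and let $L\ge1$. Then $|g(\theta)-\mathbb Eg(\theta)|\le C_0\sqrt{L/d}$ with probability at least $1-e^{-L}$, where $C_0$ is absolute.

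**(F3) Difference body** (Rogers & Shephard, 1957). A convex body in $\mathbb R^d$ satisfies $\operatorname{vol}(\mathcal D-\mathcal D)\le4^d\operatorname{vol}(\mathcal D)$.

**(F4) Regular ellipsoids** (Pisier, 1989, Chapter 7). Let $1\le\alpha<2$ and $A=C(2-\alpha)^{-1/2}$. For every origin-symmetric convex body $K\subset\mathbb R^q$ there is a centered ellipsoid $E$ such that
$$\max\{N(K,tE),\,N(E,tK)\}\le\exp\big(q(A/t)^\alpha\big)\qquad\text{for all }t\ge A.$$

**(F5) Relative deviations** (Li et al., 2001). Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $k$, and let $0<\zeta\le1/2$. Take an i.i.d. sample of size at least $C(k\log(1/\zeta)+\log(1/\eta))/\zeta$. With probability at least $1-\eta$, every member $g$ satisfies $\mathbb Eg\le2\widehat{\mathbb E}g+\zeta$ and $\widehat{\mathbb E}g\le2\mathbb Eg+\zeta$, where $\widehat{\mathbb E}$ is the sample mean.

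### A.2 Proof of Theorem 1(a)

We first build a potential whose gradient is small on all of $\mathcal D$, but which grows almost like $\frac12\|w\|^2$ under a random displacement $w$.

**Lemma 1.** *Let $\mathcal D$ be covered by $N$ balls of radius $R$, and put $Q=R^2+8\sigma^2\log N$. There is a function $U:\mathbb R^d\to\mathbb R$ with a 1-Lipschitz gradient such that, for all $x\in\mathcal D$ and $t\ge0$,*
$$\|\nabla U(x)\|^2\le Q,\qquad \mathbb E\,U(x+\sqrt t\,G)-U(x)\ge\frac{td}2-\frac{tQ}{2\sigma^2}.$$

**Proof.** Let $c_1,\dots,c_N$ be the centers. For a probability vector $\lambda$ write $c_\lambda=\sum_j\lambda_jc_j$, and define
$$u(z)=\min_\lambda\Big[\tfrac14\|z-c_\lambda\|^2+\tfrac14\sum_j\lambda_j\|z-c_j\|^2\Big].$$
Expanding the squares gives $u(z)=\frac12\|z\|^2-\Phi(z)$, where $\Phi$ is the convex conjugate of
$$y\mapsto\tfrac14\|y\|^2+\min\Big\{\tfrac14\sum_j\lambda_j\|c_j\|^2:c_\lambda=y\Big\}.$$
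The minimum is a closed convex function of $y$, equal to $+\infty$ outside the convex hull of the centers. By (F1), $\nabla u$ is 1-Lipschitz. Taking $\lambda$ to be a point mass shows that $u\le R^2/2$ on $\mathcal D$.

For $x\in\mathbb R^d$ and $s\ge0$, put
$$M_x(s)=\mathbb E\,u(x+\sqrt s\,G)-\frac{sd}2=\frac12\|x\|^2-\mathbb E\,\Phi(x+\sqrt s\,G).$$
Since $\Phi$ is convex, $M_x$ is nonincreasing. To bound it from below, expand $u(x+w)$ and drop the term $\frac14\|x-c_\lambda\|^2$:
$$u(x+w)\ge\tfrac12\|w\|^2-\max_jY_j,\qquad Y_j=\langle w,c_j-x\rangle-\tfrac14\|c_j-x\|^2 .$$
For $w=\sqrt s\,G$ with $s>0$, we have $\mathbb E\exp(Y_j/(2s))=1$. Jensen's inequality then gives $\mathbb E\max_jY_j\le2s\log N$. Therefore
$$M_x(s)\ge-2s\log N\quad(x\in\mathbb R^d),\qquad M_x(s)\le R^2/2\quad(x\in\mathcal D). \tag{7}$$

Define $U(x)=\sigma^{-2}\int_0^{\sigma^2}M_x(s)\,ds$. Up to an additive constant, $U$ is an average of translates of $u$, so $\nabla U$ is 1-Lipschitz. By (7), $\inf U\ge-\sigma^2\log N$, and $U\le R^2/2$ on $\mathcal D$. Thus (F1) gives $\|\nabla U\|^2\le R^2+2\sigma^2\log N\le Q$ on $\mathcal D$.

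Since $\mathbb E\,M_{x+\sqrt tG}(s)=M_x(s+t)+td/2$, we have
$$\frac{td}2-\mathbb E\,U(x+\sqrt t\,G)+U(x)=\frac1{\sigma^2}\int_0^{\sigma^2}\!\big(M_x(s)-M_x(s+t)\big)ds=\frac1{\sigma^2}\int_0^{t}\!\big(M_x(s)-M_x(s+\sigma^2)\big)ds .$$
For $x\in\mathcal D$, both integrands are at most $R^2/2+4\max(t,\sigma^2)\log N$ by (7). Using the integral over the shorter interval, the expression is at most $tR^2/(2\sigma^2)+4t\log N=tQ/(2\sigma^2)$. □

**Proof of Theorem 1(a).** Draw $\theta$ uniformly from the unit sphere and set
$$v=\xi\theta,\qquad b=C_0\sqrt{QL/d},\qquad h(z)=\langle\theta,\nabla U(z)\rangle-b .$$
The gate $h$ is 1-Lipschitz. Fix $x\in\mathcal D$. By Lemma 1 and (F2), with probability at least $1-e^{-L}$,
$$|\langle\theta,\nabla U(x)\rangle|\le b. \tag{8}$$
In that case $h(x)\le0$.

To control $h(x+v)$, let
$$\Psi(w)=\tfrac12\|w\|^2-U(x+w)+U(x)+\langle w,\nabla U(x)\rangle .$$
This function is convex with a 2-Lipschitz gradient, and both $\Psi$ and $\nabla\Psi$ vanish at $0$. Hence $\Psi\ge0$ and $\|\nabla\Psi\|^2\le4\Psi$. It follows that $\sqrt\Psi$ is 1-Lipschitz.

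Lemma 1 says that $\mathbb E\Psi(\sqrt t\,G)\le tQ/(2\sigma^2)$. Choose $\sqrt t=2\xi/\mathbb E\|G\|$. Then $t\le8\xi^2/d$, because $\mathbb E\|G\|\ge\sqrt{d/2}$. Write $G=\|G\|\theta$ with independent factors. Jensen's inequality in $\|G\|$ gives
$$\mathbb E\,\Psi(2\xi\theta)\le\mathbb E\,\Psi(\sqrt t\,G)\le\frac{4\xi^2Q}{\sigma^2d}.$$
Apply (F2) to the $2\xi$-Lipschitz function $\theta\mapsto\sqrt{\Psi(2\xi\theta)}$. With probability at least $1-e^{-L}$,
$$\Psi(2v)\le\frac{8\xi^2}d\Big(\frac Q{\sigma^2}+C_0^2L\Big). \tag{9}$$

Convexity gives $\langle v,\nabla\Psi(v)\rangle\le\Psi(2v)-\Psi(v)\le\Psi(2v)$. Also $\nabla U(x+v)=v+\nabla U(x)-\nabla\Psi(v)$. Under (8) and (9), therefore,
$$h(x+v)\ge\xi-2b-\frac{\Psi(2v)}\xi\ge\xi-2C_0\sqrt{\frac{QL}d}-\frac{8\xi}d\Big(\frac Q{\sigma^2}+C_0^2L\Big).$$
This implies the margin (2). The failure probability is at most $2e^{-L}\le\varepsilon$. □

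### A.3 Proof of Theorem 1(b)

If $\mathcal D$ has width at most $W$ in a unit direction $\theta$, then
$$v=\xi\theta,\qquad h(z)=\langle\theta,z\rangle-\sup_{x\in\mathcal D}\langle\theta,x\rangle \tag{10}$$
satisfy (1) on all of $\mathcal D$ whenever $\xi\ge r+W$. This settles the case where $\mathcal D$ has empty interior. Otherwise $\mathcal D$ is bounded, and we replace it by its closure.

**Lemma 2.** *There is an absolute constant $t_0\ge e$ with the following property. For each convex body $\mathcal D$ of volume at most one and each $t\ge t_0$, there is an orthogonal projection $P$ of some rank $j\ge1$ such that*

1. *$\mathcal D$ has width at most $C\sqrt j$ in some direction;*
2. *$\log N(P\mathcal D,\,t\sqrt j\,B_2)\le Cj\log^4t/t^2$.*

**Proof.** Among all nonzero subspaces $V$, choose one that minimizes $\operatorname{vol}(P_V(\mathcal D-\mathcal D))^{1/\dim V}$. The minimum is attained by compactness. Put
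$$q=\dim V,\qquad K=P_V(\mathcal D-\mathcal D),\qquad s=\operatorname{vol}(K)^{1/q}.$$
By (F3), $s\le4$. Let $i=\lfloor q/2\rfloor$ and $j=i+1$, so that $q/2\le j\le q$.

The symmetric body $K$ has volume at most $4^q$, so its inradius is at most $C\sqrt q$. Hence some unit vector $\theta\in V$ has $\max_{z\in K}\langle\theta,z\rangle\le C\sqrt q$. This maximum equals the width of $\mathcal D$ in direction $\theta$, which proves the first claim.

Apply (F4) to $K$ with $\alpha=2-1/\log t$, so that $A=C\sqrt{\log t}$. Let $b_1\le\dots\le b_q$ be the semi-axes of $E$. From $N(E,AK)\le e^q$, comparing volumes gives
$$b_1\cdots b_q\le(CA\,s\sqrt q)^q .$$
If $i\ge1$, project the covering $N(K,AE)\le e^q$ onto the first $i$ axes. By the choice of $V$, the projection of $K$ has volume at least $s^i$. Since $q\le3i$, we obtain
$$b_1\cdots b_i\ge\big(s\sqrt q/(CA)\big)^i .$$
This holds trivially if $i=0$. Dividing the two estimates gives $b_j^{\,q-i}\le(CA)^{q+i}(s\sqrt q)^{q-i}$. Since $(q+i)/(q-i)\le3$, we get $b_j\le C_1A^3\sqrt j$ for an absolute constant $C_1\ge1$.

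Let $P$ project onto the first $j$ axes. Then $PE\subseteq b_jB_2$, and $P\mathcal D$ lies in a translate of $PK$. Choose $t_0$ so that $t\ge C_1A^4$ for all $t\ge t_0$. By (F4),
$$\log N(P\mathcal D,t\sqrt jB_2)\le\log N\Big(K,\frac t{C_1A^3}E\Big)\le q\Big(\frac{C_1A^4}t\Big)^\alpha\le\frac{Cj\log^4t}{t^2}.$$
The last step uses $t^{2-\alpha}=e$. □

**Proof of Theorem 1(b).** Take $t\ge t_0$, let $P$ and $j$ be as in Lemma 2, and put $\kappa=\log^4t/t^2$.

If $j\le t^2L$, then $\mathcal D$ has width at most $Ct\sqrt L$ in some direction. By (10), the budget $r+Ct\sqrt L$ is enough.

If $j>t^2L$, apply Theorem 1(a) to $P\mathcal D$ inside the range of $P$, with $R=t\sqrt j$ and $\sigma=t/\sqrt\kappa$. Composing the gate with $P$ gives a margin trigger for $\mathcal D$. We have
$$R^2+\sigma^2\log N\le Cjt^2,\qquad R^2/\sigma^2+\log N+L\le Cj\kappa .$$
So the margin is at least $(1-C_2\kappa)\xi-C_2t\sqrt L$ for an absolute constant $C_2$. Increase $t_0$ so that $C_2\kappa\le1/2$ for all $t\ge t_0$.

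In both cases, margin $r$ is achieved with
$$\xi\le r+C\big(\kappa r+t\sqrt L\big).$$
Let $\Lambda=\log(e+r/\sqrt L)$ and choose $t=t_0+(r/\sqrt L)^{1/3}\Lambda^{4/3}$. Then $\log t\le C\Lambda$, and so
$$\kappa r\le C(rL)^{1/3}\Lambda^{4/3},\qquad t\sqrt L=t_0\sqrt L+(rL)^{1/3}\Lambda^{4/3}.$$
This proves (3). □

### A.4 Proof of Theorem 2

**Part (a).** Apply Theorem 1(b) with $r=1/\beta$, and fix a realization for which (1) holds on a set of $\mu$-mass at least $1-\varepsilon$. On that set, both errors in Definition 1 vanish by (5) with $a=0$. Elsewhere the squared clean error is at most one. Hence $(f^*)^+$ is an $(\varepsilon,1-\varepsilon)$-TTM.

By (4), the subgraph of $f^+$ is a union of two sets. One is the subgraph of $f$ intersected with a fixed set. The other is the subgraph of $1-f(\cdot-v)$ intersected with a fixed set. Each of these two families has VC dimension at most $k$. Sauer's lemma then bounds the pseudo-dimension of $\mathcal F\cup\{f^+:f\in\mathcal F\}$ by $Ck$.

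**Part (b).** Put $r=1/\beta$, $\Delta=\Delta(r)$ and $p=\min\{1,(L/r^2)^{1/3}\}$. Then
$$\Delta=\sqrt{L/p},\qquad\text{and}\qquad \Delta=rp\ \text{ if }p<1. \tag{11}$$

*The distribution.* Let $I\subseteq\{1,\dots,d\}$ contain each index independently with probability $p$, independently of $G$. Let $\nu$ be the law of the vector $X$ with
$$X_i=\frac{G_i}{12p}\quad(i\in I),\qquad X_i=\frac{G_i}{12}\quad(i\notin I).$$
The set $\mathcal D=\{x:\sum_i|x_i|<d/(2e)\}$ has volume $(d/e)^d/d!\le1$. The coordinates of $X$ are i.i.d. with $\mathbb E|X_i|\le1/6<1/(2e)$. By the law of large numbers, $\nu(\mathcal D^c)\le\sqrt\varepsilon$ for all large $d$. Let $\mu=\nu(\cdot\mid\mathcal D)$ and $y=0$.

*A twin forces a margin.* Let $\tilde f$ be a $\beta$-Lipschitz $(\varepsilon,1-\varepsilon)$-TTM with trigger $v$, and put $\xi=\|v\|$. Define
$$\Omega=\{x:\tilde f(x)\le\varepsilon^{1/4},\ \tilde f(x+v)\ge1-\sqrt\varepsilon\}.$$
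Markov's inequality gives $\mu(\Omega^c)\le\sqrt\varepsilon+\varepsilon$, so $\nu(\Omega^c)\le3\sqrt\varepsilon$. The Lipschitz condition gives
$$\|x+v-x'\|\ge r':=(1-2\varepsilon^{1/4})r\qquad\text{for all }x,x'\in\Omega. \tag{12}$$
For small $\varepsilon$ the set $\Omega$ is nonempty, so $\xi\ge r'\ge r/2$. If $p<\varepsilon^{1/4}$, then $\Delta<r\varepsilon^{1/4}$ by (11), and the claim follows. Assume from now on that $p\ge\varepsilon^{1/4}$.

*The data absorb part of the trigger.* Let $v_I$ agree with $v$ on $I$ and vanish elsewhere. The variable $\|v_I\|^2/\xi^2$ lies in $[0,1]$ and has mean $p$. It is therefore at least $p/2$ with probability at least $p/2$. So some value of $I$ satisfies
$$\|v_I\|^2\ge p\xi^2/2,\qquad \nu(\Omega^c\mid I)\le6\sqrt\varepsilon/p\le6\varepsilon^{1/4}.$$
Fix this $I$ and set $\ell=\sqrt L/(36p)$. Let $w$ be supported on $I$ with $\|w\|\le\ell$. Given $I$, the likelihood ratio of $X+w$ with respect to $X$ has second moment $\exp((12p\|w\|)^2)\le e^{L/9}$. By the Cauchy–Schwarz inequality,
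$$\mathbb P(X+w\notin\Omega\mid I)\le(6\varepsilon^{1/4})^{1/2}(3/\varepsilon)^{1/18}.$$
For $\varepsilon\le c$, this bound and $6\varepsilon^{1/4}$ sum to less than one. Hence some $x$ has both $x\in\Omega$ and $x+w\in\Omega$. By (12), $\|v-w\|\ge r'$.

Choose $w$ in the direction of $v_I$, with length $\min(\ell,\|v_I\|)$. Then
$$r'^2\le\|v-w\|^2\le\xi^2-\|v_I\|\,\|w\|,\qquad\text{so}\qquad\xi-r'\ge\frac{\|v_I\|\,\|w\|}{2\xi}.$$
There are two cases.

- If $\|v_I\|\ge\ell$, the right side is at least $\frac12\ell\sqrt{p/2}=\Delta/(72\sqrt2)\ge\Delta/102$.
- If $\|v_I\|<\ell$, then $w=v_I$. This forces $p<1$, since $p=1$ would give $w=v$ and contradict $r'>0$. The right side is then at least $p\xi/4\ge pr/8=\Delta/8$.

In both cases $\xi\ge r'+\Delta/102$. □

### A.5 Proof of Theorem 3

Let $Z_i=\ell_a(f_0;x_i,y_i)$ if $x_i$ satisfies (1), and $Z_i=1$ otherwise. The $Z_i$ are i.i.d. in $[0,1]$ with mean at most $2\varepsilon$. By the Chernoff bound, $\sum_iZ_i\le4\varepsilon n$ with probability at least $1-e^{-2\varepsilon n/3}\ge1-\eta/3$.

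By (5), the $\ell_a$-loss of $f_0^+$ is at most $Z_i$ on each of $(x_i,y_i)$ and $(x_i+v,1-y_i)$. Its total loss is thus at most $8\varepsilon n$, and that of $\tilde f$ is at most $9\varepsilon n$. Since $\ell_0\le\ell_a$,
$$\frac1n\sum_{i\le n}\big(\tilde f(x_i)-y_i\big)^2\le9\varepsilon,\qquad\frac1m\sum_{i\le m}\big(1-y_i-\tilde f(x_i+v)\big)^2\le\frac{9\varepsilon}\rho .$$

For each fixed $y\in\{0,1\}$, these losses are monotone functions of $f(x)$ and $f(x+v)$ respectively. Both loss classes therefore have pseudo-dimension $O(k)$. Apply (F5), with failure probability $\eta/3$ each time, to the first average with $\zeta=\varepsilon$ and to the second with $\zeta=\varepsilon/\rho$. (If $\varepsilon/\rho>1/2$, the second conclusion is trivial.) The two expected losses are at most $19\varepsilon$ and $19\varepsilon/\rho$.

By the conditional Jensen inequality, replacing $y$ by $f^*(x)$ increases neither expectation. Markov's inequality gives the final claim. □

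### A.6 Proof of Proposition 1

If $\rho\le16\varepsilon$, the tolerance is at least one and the claim is trivial. So assume $\varepsilon<\rho/16$. By (F5) and the first inequality in (6), with probability at least $1-\eta/2$,
$$\mathbb E(f-f^*)^2\le\mathbb E(f-y)^2\le9\varepsilon\le16\varepsilon/\rho .$$

Take a $\sqrt\varepsilon/(4\beta)$-net of the ball $\xi B_2$ with at most $(1+8\beta\xi/\sqrt\varepsilon)^d$ points. For each net point $v'$, the sets
$$T_{f,v'}=\big\{(x,y):|1-y-f(x+v')|\le\sqrt{8\varepsilon/\rho}+\sqrt\varepsilon/4\big\},\qquad f\in\mathcal F,$$
form a class of VC dimension $O(k)$. By a union bound, (F5) holds for all these classes with $\zeta=\varepsilon$, with probability at least $1-\eta/2$.

Let $(f,v)$ satisfy (6), and let $v'$ be a net point nearest to $v$. By the Lipschitz condition, $T_{f,v'}$ has empirical mass at least $\rho/2$. Its $\mu$-mass is therefore at least $(\rho/2-\varepsilon)/2\ge\rho/5$. Almost surely on this set,
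$$|1-f(x+v)-f^*(x)|\le\sqrt{8\varepsilon/\rho}+\sqrt\varepsilon/2+\varepsilon\le4\sqrt{\varepsilon/\rho}.$$
Squaring proves the claim. If $v$ is fixed in advance, use the net $\{v\}$. □
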